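# A Short Proof of the Regularisation Property of Surrogate Landweber Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Landweber iteration can be run with a neural operator in place of an expensive forward map. Gai, Iglesias, Lu and Werner (2026) proved that, with a compact preconditioner and a modified discrepancy principle, the result is still a regularisation method. We derive their theorem, with the same constants and under either of their cone conditions, from two inequalities and the compactness of one set. One cone condition reduces to the other, and all data and surrogate errors are absorbed into the cone constant before the iteration is analysed. We also give a short proof that sufficiently accurate surrogates exist. It replaces their two approximation proofs by one, needs no truncation of the output space, and uses only uniform approximation by scalar networks.

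## 1 Introduction

In parameter identification for partial differential equations, most of the cost of an iterative reconstruction lies in evaluating the forward map and the adjoint of its derivative. A trained neural operator provides both cheaply, but only approximately. Since the problem is ill-posed, these errors have to be included in the regularisation analysis.

For an exact forward map, the basic convergence theorem for nonlinear Landweber iteration is due to Hanke et al. (1995). Egger and Neubauer (2005) study preconditioning in Hilbert scales, and Leitão and Svaiter (2018) treat the iteration as a sequence of relaxed projections. Gai et al. (2026) analyse neural-operator surrogates. Their main result, Theorem 5.15, gives convergence as the noise and surrogate errors vanish. Their Theorem 3.1 shows that the surrogate errors can indeed be made to vanish.

Let $\mathcal F$ map an open subset of a real Hilbert space $\mathcal M$ into a real Hilbert space $\mathcal Y$, and let $y^\delta$ be a noisy observation of $y^\dagger=\mathcal F(m^\dagger)$. With a surrogate $\mathcal F_\theta$ and a preconditioner $C$, the method is

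$$
m_{k+1}=m_k-\omega\,C\,D\mathcal F_\theta(m_k)^*\bigl(\mathcal F_\theta(m_k)-y^\delta\bigr). \tag{1}
$$

We ask how little is needed to prove that (1) regularises. This note makes two contributions.

- We prove both approximation theorems of Gai et al. by one argument, in which the network approximates a convolution kernel (Section 2).
- We prove their main theorem at full strength, without an auxiliary Hilbert space and with a single estimate for the two cone conditions (Section 3). The expansion of the squared error is the classical one of Hanke et al. (1995). The simplification comes from removing the steps around it.

No result of Gai et al. is used in the proofs, and the proof of the main theorem is independent of Section 2. Section 4 concludes, and Appendix A contains the approximation proof.

## 2 Approximating the forward map together with its derivative

In this section $\mathcal M$ and $\mathcal Y$ are real Banach spaces. Fix a nonpolynomial activation $\sigma\in C^1(\mathbb R)$ and consider the operators

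$$
\mathcal F_\theta(m)=\Phi f_\theta(\Psi m),\qquad \Psi\in\mathcal L(\mathcal M,\mathbb R^d),\quad \Phi\in\mathcal L(\mathbb R^s,\mathcal Y), \tag{2}
$$

where $f_\theta:\mathbb R^d\to\mathbb R^s$ is a network with one hidden layer. Recall that $\mathcal M$ has the *approximation property* if, on each compact set, its identity is a uniform limit of bounded finite-rank operators.

Cases (a) and (b) below contain Theorems 3.1 and 3.2 of Gai et al. (2026), respectively, without their hypotheses on $\mathcal Y$. Results of type (a) go back to Prolla and Guerreiro (1976) for polynomial algebras. Oliveira and Pestov (2026) and de Feo (2026) give encoder–decoder versions for globally defined maps, and Oliveira and Pestov already show that no hypothesis on $\mathcal Y$ is needed there.

**Theorem 2.1 (Approximation of values and derivatives).** *Let $U\subseteq\mathcal M$ be open, let $\mathcal F\in C^1(U,\mathcal Y)$, and let $K\subset U$ be nonempty and compact. Suppose that either*

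*(a) $\mathcal M$ has the approximation property and $H\subset\mathcal M$ is nonempty and compact; or*

*(b) $\mathcal M$ is reflexive with a Schauder basis, $D\mathcal F(m)$ is compact for each $m\in K$, and $H$ is the closed unit ball of $\mathcal M$.*

*Then, for each $\epsilon>0$, some operator (2) satisfies*

$$
\sup_{m\in K}\|\mathcal F_\theta(m)-\mathcal F(m)\|<\epsilon,\qquad 
\sup_{m\in K,\,h\in H}\|(D\mathcal F_\theta(m)-D\mathcal F(m))h\|<\epsilon .
$$

*Proof.* The proof is given in Appendix A. ∎

## 3 Regularisation by the preconditioned surrogate iteration

Now let $\mathcal M$ and $\mathcal Y$ be real Hilbert spaces. The hypotheses are those of Gai et al. (2026, Section 5), except that we do not require separability or injectivity of $C$.

### 3.1 Standing assumptions

**Assumption 3.1 (Problem and preconditioner).** The maps $\mathcal F$ and $\mathcal F_\theta$ belong to $C^1(U,\mathcal Y)$ with $U\subseteq\mathcal M$ open. We have $m^\dagger\in U$, $\mathcal F(m^\dagger)=y^\dagger$ and $\|y^\delta-y^\dagger\|\le\delta$. The operator $C$ is compact, self-adjoint and nonnegative. With $S=C^{1/2}$ and some $\rho>0$,

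$$
m_0\in B:=\{m^\dagger+Sz:\ \|z\|\le\rho\}\subseteq U .
$$

**Remark 3.2.** For injective $C$, the set $B$ is the ball $B^C_\rho(m^\dagger)$ of Gai et al. It is a standard fact that $B$ is compact. Indeed, every sequence in $\{\|z\|\le\rho\}$ has a subsequence $z_j\rightharpoonup z$ with $\|z\|\le\rho$, and then $\|S(z_j-z)\|^2=\langle C(z_j-z),z_j-z\rangle\to0$.

The forward and derivative errors of the surrogate are therefore finite. We denote them by

$$
\varepsilon_{\rm op}=\sup_{m\in B}\|\mathcal F_\theta(m)-\mathcal F(m)\|,\qquad
\varepsilon_{D,C}=\sup_{m\in B}\|(D\mathcal F_\theta(m)-D\mathcal F(m))S\| .
$$

The computed residual $r(m)=\mathcal F_\theta(m)-y^\delta$ and the true residual $v(m)=\mathcal F(m)-y^\dagger$ then satisfy

$$
\|r(m)-v(m)\|\le\delta+\varepsilon_{\rm op}\qquad(m\in B). \tag{3}
$$

**Assumption 3.3 (Cone condition).** For some $0\le\eta<\frac12$, and for either $G=\mathcal F$ or $G=\mathcal F_\theta$,

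$$
\|G(m)-G(m^\dagger)-DG(m)(m-m^\dagger)\|\le\eta\|G(m)-G(m^\dagger)\|\qquad(m\in B). \tag{4}
$$

Set $\gamma=\rho\,\varepsilon_{D,C}$ in the first case and $\gamma=0$ in the second. The effective noise level and the stopping index are

$$
\Delta=\delta+\varepsilon_{\rm op}+\frac{\gamma}{1+\eta},\qquad
k_*=\inf\{k\ge0:\ \|r(m_k)\|\le\tau\Delta\}. \tag{5}
$$

**Assumption 3.4 (Step size and threshold).** We have $\omega>0$ and

$$
\omega\sup_{m\in B}\|D\mathcal F_\theta(m)S\|^2\le1,\qquad \tau>\frac{2(1+\eta)}{1-2\eta}.
$$

For positive $\tau$, the last condition says exactly that

$$
q:=\eta+\frac{1+\eta}{\tau}<\frac12 .
$$

The number $q$ serves as the cone constant of the computed residual until the iteration stops.

### 3.2 Finite stopping

**Theorem 3.5 (Finite stopping inside $B$).** *Let Assumptions 3.1, 3.3 and 3.4 hold, and let $\Delta>0$. Then $k_*$ is finite, and $m_0,\dots,m_{k_*}$ are well defined and lie in $B$.*

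*Proof.* We may assume that $G=\mathcal F$. Otherwise, regard $\mathcal F_\theta$ itself as the true model. Both surrogate errors are then zero, and by (3) at $m^\dagger$ we may take $\delta+\varepsilon_{\rm op}$ as the noise level. This changes neither $\Delta$ nor the iterates.

Let $m=m^\dagger+Sz$, with $\|z\|\le\rho$, be an iterate at which the method does not stop. Write $r=r(m)$, $v=v(m)$ and $A=D\mathcal F_\theta(m)S$. The vector $D\mathcal F(m)Sz$ lies within $\gamma$ of $Az$ and, by (4), within $\eta\|v\|$ of $v$. Using $\|v\|\le\|r\|+\|v-r\|$, then (3), and finally $\|r\|>\tau\Delta$, we get

$$
\|Az-r\|\le\gamma+\eta\|v\|+\|v-r\|\le\eta\|r\|+(1+\eta)\Delta\le q\|r\|. \tag{6}
$$

Thus $\langle Az,r\rangle\ge(1-q)\|r\|^2$. Since $SA^*=C\,D\mathcal F_\theta(m)^*$, the next iterate is $m^\dagger+S(z-\omega A^*r)$. As $\omega\|A\|^2\le1$,

$$
\|z-\omega A^*r\|^2\le\|z\|^2-2\omega\langle Az,r\rangle+\omega\|r\|^2\le\|z\|^2-\omega(1-2q)\|r\|^2 . \tag{7}
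$$

Each step therefore stays in $B$ and lowers $\|z\|^2$ by at least the fixed amount $\omega(1-2q)\tau^2\Delta^2>0$. This can happen only finitely often. ∎

### 3.3 Convergence as the errors vanish

The following is Theorem 5.15 of Gai et al. (2026).

**Theorem 3.6 (Regularisation property).** *Fix $\mathcal F,m^\dagger,C,\rho,m_0,\eta$ and $\tau$. For each $n$, let the data $y^{\delta_n}$, the surrogate $\mathcal F_n$ and the step size $\omega_n$ satisfy Assumptions 3.1, 3.3 and 3.4, where the case used in Assumption 3.3 may depend on $n$. Suppose that $\Delta_n>0$ and*

$$
\delta_n\to0,\qquad\varepsilon_{\rm op}^{(n)}\to0,\qquad\gamma_n\to0 .
$$

*Let $\widehat m_n$ be the iterate at which (5) stops the $n$th iteration. Then every subsequence of $(\widehat m_n)$ has a further subsequence converging in $\mathcal M$ to a solution $\bar m\in B$ of $\mathcal F(m)=y^\dagger$. If $m^\dagger$ is the only solution in $B$, then $\widehat m_n\to m^\dagger$.*

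*Proof.* By Theorem 3.5, $\widehat m_n$ exists and lies in the compact set $B$. By (3) and (5),

$$
\|\mathcal F(\widehat m_n)-y^\dagger\|\le(1+\tau)\Delta_n\to0 .
$$

Hence every subsequence has a cluster point in $B$, and each cluster point is a solution because $\mathcal F$ is continuous. Under uniqueness, the sequence lies in a compact set and has $m^\dagger$ as its only cluster point, so it converges to $m^\dagger$. ∎

**Corollary 3.7 (Existence of accurate surrogates).** *For $\mathcal F$, $C$ and $B$ as in Assumption 3.1, there are operators (2) with arbitrarily small $\varepsilon_{\rm op}$ and $\varepsilon_{D,C}$.*

*Proof.* A Hilbert space has the approximation property: project orthogonally onto the span of a finite net of the given compact set. Apply Theorem 2.1(a) with $K=B$ and $H=\rho^{-1}(B-m^\dagger)$. ∎

**Remark 3.8 (Hypotheses that can be weakened).** When $G=\mathcal F$, the proofs of Theorems 3.5 and 3.6 use no regularity of the surrogate. One may take any map $\mathcal F_\theta:B\to\mathcal Y$, and any family of bounded operators in place of $D\mathcal F_\theta(m)$, subject to the same error and step-size bounds. For Landweber iteration with such substitutes for the derivative, see Clason and Nhu (2019).

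Moreover, (6) does not use $\eta<\frac12$. If $\omega\|A\|^2\le\lambda<2(1-q)$ throughout $B$, then (7) holds with the final constant $2(1-q)-\lambda$ in place of $1-2q$. With such steps, both theorems hold for all $\eta<1$ and $\tau>(1+\eta)/(1-\eta)$. This is the range obtained for exact operators by Leitão and Svaiter (2018).

### 3.4 Comparison with earlier proofs

The only earlier proof of Theorem 3.6 known to us is that of Gai et al. (2026). The table records what happens to its steps and to those of their approximation proofs.

| Gai et al. (2026) | This note |
|---|---|
| The space $\mathcal M_C=\operatorname{ran}C^{1/2}$, its inner product, its adjoints and $C^{-1/2}$ | Not needed |
| One linearisation estimate for each cone condition (Lemma 5.9) | One case and one line, (6) |
| A descent estimate carrying the error terms, then summation of residuals (Lemma 5.10, Theorem 5.11) | Inequality (7), which has no error terms and gives a fixed decrease |
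| Compactness of $B$, with weak limits of the reconstructions, lower semicontinuity and a compact embedding (Theorem 5.15) | Compactness of $B$ alone |
| Output truncation, a three-term splitting and a $C^1$ network theorem (Appendix A.2) | One convolution and the uniform scalar network theorem |
| A second proof using shrinking bases and compactness of adjoints (Appendix A.3) | Two sentences in Step 1 of Appendix A |

No constant is lost. For injective $C$, $\|z\|$ is their norm $\|m-m^\dagger\|_{\mathcal M_C}$ and $1-2q$ is their $c_\tau$, so (7) also recovers their monotonicity estimate.

Several ingredients are not ours. The middle bound in (6) is the estimate of their Lemma 5.9, rederived here. The substitution by $C^{1/2}$ is standard. They mention it in Section 6.2, and they monitor the ratio $\|Az-r\|/\|r\|$ numerically in Section 7.9, although their proof is organised around neither. Passing from small residuals on a compact set to convergence is the argument of Tikhonov (1943).

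The classical convergence proofs (Hanke et al., 1995; Leitão and Svaiter, 2018) do not offer a shorter route. After the descent estimate, they need a Cauchy argument for exact data and a stability argument. They also use the cone condition between pairs of iterates, whereas (4) only compares a point with $m^\dagger$.

## 4 Conclusions

Until the discrepancy principle stops the iteration, the only effect of noise and surrogate error on the analysis is to raise the cone constant from $\eta$ to $q<\frac12$. The error-free descent calculation then gives finite stopping inside a compact set, and convergence follows from continuity of the forward map. Accurate surrogates on that set come from approximating one scalar kernel. As in the original result, we obtain no convergence rate and no guarantee that training finds these surrogates.

## Appendix A. Proof of Theorem 2.1

### A.1 Background result

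We use one fact about networks (Leshno et al., 1993; Pinkus, 1999, Theorem 3.1).

**Lemma A.1 (Uniform scalar approximation).** *If $\sigma\in C(\mathbb R)$ is not a polynomial, then every continuous function $\mathbb R^d\to\mathbb R$ is, on each compact set, a uniform limit of finite sums $\kappa(x)=\sum_i a_i\,\sigma(w_i\cdot x+b_i)$.*

Step 1 below is the usual input truncation, used also by Oliveira and Pestov (2026) and Gai et al. (2026). Convolution and Riemann sums are familiar tools in network approximation (Hornik, 1991; Leshno et al., 1993). In Step 2 they produce the decoder and the derivative bound together. This avoids both a $C^1$ network theorem and the density theorem for vector-valued smooth functions quoted by Oliveira and Pestov.

### A.2 The construction

**Step 1: truncating the input.** In case (a), choose bounded finite-rank operators $P_n$ with $\|P_nx-x\|\le1/n$ on $K\cup H$. In case (b), let $P_n$ be the basis projections, which are uniformly bounded and converge pointwise to the identity. In both cases $P_n\to I$ uniformly on $K$, the set $\bigcup_nP_nH$ is bounded, and $P_nK\subset U$ for large $n$. We claim that

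$$
\mathcal F(P_nm)\to\mathcal F(m),\qquad D\mathcal F(P_nm)P_nh\to D\mathcal F(m)h \tag{8}
$$

uniformly for $(m,h)\in K\times H$.

If not, then along a subsequence there are $(m_n,h_n)\in K\times H$ at which one of the errors stays bounded away from zero, with $m_n\to m\in K$. Then also $P_nm_n\to m$. Continuity of $\mathcal F$ and $D\mathcal F$ gives $\mathcal F(P_nm_n)-\mathcal F(m_n)\to0$ and

$$
D\mathcal F(P_nm_n)P_nh_n-D\mathcal F(m_n)h_n=D\mathcal F(m)(P_nh_n-h_n)+o(1).
$$

In case (a), $P_nh_n-h_n\to0$. In case (b), this sequence is bounded and each of its coordinates is eventually zero, so by reflexivity it tends weakly to zero. The compact operator $D\mathcal F(m)$ then maps it to a sequence tending to zero in norm. Both cases give a contradiction, which proves (8).

Fix $P=P_n$ with $PK\subset U$ and both uniform errors in (8) below $\epsilon/2$. If $P=0$, then $\mathcal F\circ P$ is constant and already has the form (2). Otherwise, identify $\operatorname{ran}P$ with $\mathbb R^d$.

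**Step 2: using a network as a kernel.** Multiplying $\mathcal F|_{U\cap\mathbb R^d}$ by a smooth cutoff gives $g\in C_c^1(\mathbb R^d,\mathcal Y)$ that agrees with $\mathcal F$ near the compact set $L=PK$. Let $Q$ be a closed cube containing the support of $g$, and write $\|u\|_L=\sup_L\|u\|+\sup_L\|Du\|$.

For any continuous scalar function $\kappa$, the convolution

$$
(g*\kappa)(x)=\int_Q\kappa(x-t)\,g(t)\,dt
$$

is $C^1$, with derivative $(Dg)*\kappa$. Given $\alpha>0$, uniform continuity of $g$ and $Dg$ provides a mollifier $\varphi$ with $\|g*\varphi-g\|_L<\alpha$. By Lemma A.1, there is a scalar network $\kappa$ with

$$
\|g*\kappa-g*\varphi\|_L\le\bigl(\|g\|_{L^1}+\|Dg\|_{L^1}\bigr)\sup_{L-Q}|\kappa-\varphi|<\alpha .
$$

Since $\sigma\in C^1$, the integrand $\kappa(x-t)g(t)$ and its $x$-derivative are uniformly continuous on $L\times Q$. Hence a sufficiently fine Riemann sum, with nodes $t_j$ and cell volumes $\mu_j$, lies within $\alpha$ of $g*\kappa$ in $\|\cdot\|_L$. Set

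$$
\mathcal F_\theta(m)=\sum_{j=1}^s\mu_j\,\kappa(Pm-t_j)\,g(t_j).
$$

This has the form (2), with $\Psi=P$, $f_\theta(x)=(\kappa(x-t_j))_{j=1}^s$ and $\Phi c=\sum_j\mu_jc_j\,g(t_j)$. On $K$, its values differ from those of $\mathcal F\circ P$ by at most $3\alpha$. Its derivatives along $H$ differ from those of $\mathcal F\circ P$ by at most $3\alpha\sup_{h\in H}\|Ph\|$. Choosing $\alpha$ so that both bounds are below $\epsilon/2$ completes the proof. ∎
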